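\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\tr}{\operatorname{tr}}
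\newcommand{\spn}{\operatorname{span}}

\title{\bf The proper cones on which the commutation principle is exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gowda and Sossa showed that a point of a proper cone commutes, relative to the automorphism group of the cone, with every normal vector at that point. We determine, in finite dimensions, when this principle cannot be sharpened by further linear equations. The elements commuting with $a$ form exactly the linear span of the normal cone, at every boundary point $a$, if and only if the cone is linearly isomorphic to a symmetric cone, to a truncated root-determinant cone, or to one of four cones of $3\times3$ matrices of Hankel type over the reals, complex numbers, quaternions and octonions. If the same property is also required at interior points, or also of the dual cone, then only the symmetric cones remain.
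\end{abstract}

\section{Introduction}

The aim of this paper is to find all cones for which the commutation principle of Gowda and Sossa \cite{GS} is best possible.

Let $\V$ be a finite-dimensional real inner product space and $K$ a proper cone in $\V$, that is, a pointed closed convex cone with nonempty interior $K^\circ$. Let $\Aut(K)$ be the group of linear transformations mapping $K$ onto itself. Following \cite{GS},
\begin{center}
{\it $a$ commutes with $b$ relative to $\Aut(K)$ if $\langle Da,b\rangle=0$ for all $D\in\Lie(\Aut(K))$.}
\end{center}
By \cite[Theorem 6.2]{GS}, a local optimizer $a$ of a differentiable function $\Theta$ over $K$ commutes with $\Theta'(a)$. Likewise, each $a\in K$ commutes with every element of the normal cone
$$N_K(a):=\{b:\langle b,x-a\rangle\le0\ \mbox{for all}\ x\in K\}.$$

For fixed $a$, commutativity is a system of linear equations in $b$. Every $b\in N_K(a)$ is the gradient of a linear function maximized at $a$. So the strongest valid system of linear equations is the one defining $\spn N_K(a)$. We call $K$ {\it boundary exact} if the two systems are equivalent at every point of the boundary $\partial K$. These are the only points at which an optimizer can have a nonzero gradient.

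For a symmetric cone, commutativity means that $a$ and $b$ operator commute and $a\circ b=0$ \cite[Example 2.6]{GS}, and such a cone is boundary exact. In contrast, for the completely positive cone of order $n$, commutativity consists of $n$ equations \cite[Example 2.7]{GS}, while $n(n+1)/2-1$ equations hold at a smooth boundary point. One might expect the symmetric cones to be the only boundary exact ones. Our main result shows that there are precisely two further families.

\begin{theorem}\label{main}
A proper cone in a finite-dimensional space is boundary exact if and only if it is linearly isomorphic to one of the following.
\begin{itemize}
\item[$(a)$] A symmetric cone.
\item[$(b)$] A truncated root-determinant cone
$$\Big\{(x_1,\ldots,x_k,z)\in\Omega_1\times\cdots\times\Omega_k\times\R:\ 0\le z\le\prod_{i=1}^k(\det x_i)^{\alpha_i/r_i}\Big\},$$
where $\Omega_i$ is the symmetric cone of a simple Euclidean Jordan algebra of rank $r_i$, $\sum r_i\ge2$, $\alpha_i>0$ and $\sum\alpha_i=1$.
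\item[$(c)$] A Hankel cone
$$\{x\in H_3(\F):\ x\succeq0,\ x_{22}=\operatorname{Re}x_{13}\},\qquad \F=\R,\ \C,\ \mathbb H,\ \mathbb O,$$
where $H_3(\F)$ is the algebra of $3\times3$ Hermitian matrices over $\F$. These cones have dimensions $5$, $8$, $14$ and $26$.
\end{itemize}
No cone in $(b)$ or $(c)$ is linearly isomorphic to a symmetric cone.
\end{theorem}

No homogeneity, self-duality or semialgebraicity is assumed. We also obtain the following statements about proper cones.
\begin{itemize}
\item {\it Every cone outside this list has a boundary point at which some linear optimality condition is missed by commutativity, whichever group of automorphisms is used.}
\item {\it A cone and its dual are both boundary exact if and only if the cone is linearly isomorphic to a symmetric cone.}
\end{itemize}

How does this compare with earlier work? Rudolf et al.\ \cite{RNPA} and Gowda and Tao \cite{GT} study the number of independent bilinear complementarity relations of $K$, which is $\dim\Aut(K)$. Our question is whether these relations suffice at each point. A boundary exact cone has orbits of codimension at most one. The case of codimension zero belongs to Vinberg's theory of homogeneous cones \cite{V63,V65}, in which the self-dual cones are those with reductive automorphism group. Cones with orbits of codimension one were classified in dimension three by Hildebrand \cite{Hi}, and recently in dimension four by Valiakhmetov et al.\ \cite{VOCH}. We know of no such classification in higher dimensions, and our proof does not need one. The hypograph of the root-determinant, without the constraint $z\ge0$, is familiar in conic optimization \cite{CKV}. The automorphisms of the related generalized power cones were found in \cite{LLLP}. The cones in $(c)$ come from the classical models of the four hyperbolic planes \cite{Mo,Al}. Besides basic Lie and Jordan theory, the proof uses these models, the Koecher--Vinberg construction, the Cartan--Helgason theorem, and one table from invariant theory. Each is stated where it is needed.

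Section 2 contains the definition of exactness and treats the three families. In Section 3, we show that boundary exactness forces the automorphism group to be reductive, and we divide the problem into four cases. Three of them lead to a Euclidean Jordan algebra and are settled in Section 4. The fourth gives the Hankel cones in Section 5. Section 6 describes the consequences for commutation principles.

\section{Exactness relative to the automorphism group}

Throughout, $K$ is a proper cone in $\V$ and $n=\dim\V$. We write $\G$ for the identity component of $\Aut(K)$ and $\fg$ for its Lie algebra. For $a\in K$, let
$$\Tan_K(a):=N_K(a)^\perp .$$
This is the largest subspace contained in the tangent cone $\overline{\R_+(K-a)}$. The curves $\exp(tD)a$, $D\in\fg$, lie in $K$, so
\begin{equation}\label{incl}
\fg a\subseteq\Tan_K(a).
\end{equation}
The elements with which $a$ commutes form the subspace $(\fg a)^\perp$.

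\begin{definition}
The cone $K$ is exact at $a\in K$ if $(\fg a)^\perp=\spn N_K(a)$, that is, if equality holds in \eqref{incl}. It is boundary exact if it is exact at every $a\in\partial K$.
\end{definition}

Equality in \eqref{incl} does not involve the inner product, so it is preserved by linear isomorphisms. From now on, we call a cone {\it symmetric} if it is linearly isomorphic to the cone of squares of a Euclidean Jordan algebra. A boundary point $a$ is {\it smooth} if $\Tan_K(a)$ is a hyperplane. We use the following facts.

\begin{itemize}
\item[(K1)] The stabilizer in $\G$ of a point of $K^\circ$ is compact, and every compact subgroup of $\G$ fixes a point of $K^\circ$. There is a $\G$-invariant Riemannian metric on $K^\circ$; hence an open orbit in $K^\circ$ of a subgroup of $\G$ is all of $K^\circ$. When $\G$ has such an orbit, $K$ is {\it homogeneous}. There is a smooth function $\varphi>0$ on $K^\circ$ with $\varphi(Ax)=\varphi(x)/\det A$ for $A\in\G$. See \cite[Chapter I]{FK}.
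\item[(K2)] Smooth points are dense in $\partial K$, and $K$ is the intersection of its supporting half-spaces at smooth points \cite[Theorems 18.8 and 25.5]{Ro}.
\item[(K3)] Let $a\in K$ and $0<\gamma<1$. If $a+\varepsilon c\pm\varepsilon^\gamma w\in K$ for all $\varepsilon>0$, then $w\in\Tan_K(a)$. To see this, subtract $a$, divide by $\varepsilon^\gamma$ and let $\varepsilon\to0$.
\end{itemize}

The next three examples prove the `if' part and the last assertion of Theorem \ref{main}. Euclidean Jordan algebras carry the trace inner product, and $L_ux:=u\circ x$. The Lie algebra of a symmetric cone consists of the maps $L_u+D$ with $D$ a derivation. We refer to \cite{FK} for these notions.

\begin{example}\label{exsym}
Let $\Omega$ be the symmetric cone of a Euclidean Jordan algebra $\J$. Let $a\in\Omega$ have support idempotent $c$. Then $N_\Omega(a)$ spans the Peirce space $\J(c,0)=\ker L_a$. Hence $\Tan_\Omega(a)=L_a\J=\{L_ua:u\in\J\}\subseteq\fg a$. So $\Omega$ is exact at each of its points.
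\end{example}

\begin{example}\label{exroot}
Let $R$ be a cone in Theorem \ref{main}$(b)$. Write $\Omega=\prod\Omega_i$ and $f(x)=\prod(\det x_i)^{\alpha_i/r_i}$. The function $f$ is a weighted geometric mean of the concave functions $(\det x_i)^{1/r_i}$. It is concave, positively homogeneous and nonlinear, and it vanishes on $\partial\Omega$. Each $A$ in the identity component of $\Aut(\Omega)$ satisfies $f(Ax)=\chi(A)f(x)$ for some $\chi(A)>0$. The maps
\begin{equation}\label{rootgroup}
(x,z)\mapsto(Ax,\chi(A)z)
\end{equation}
form a group of automorphisms of $R$.

The graph of $f$ over $\Omega^\circ$ is an orbit of codimension one in $\partial R$, so $R$ is exact there. Every other boundary point has the form $(x,0)$. Since $R\subseteq\Omega\times\R_+$, we have $\Tan_R(x,0)\subseteq\Tan_\Omega(x)\times\{0\}$, and Example \ref{exsym} gives exactness at $(x,0)$. Thus $R$ is boundary exact.

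A symmetric cone with a face of codimension one is the sum of that face and a ray. For $R$ and its face $\Omega\times\{0\}$, this would make $f$ linear. So $R$ is not symmetric.
\end{example}

\begin{example}\label{exhankel}
Let $d=\dim_\R\F$ and $\ell(x)=x_{22}-\operatorname{Re}x_{13}$. Let $C$ be the cone in Theorem \ref{main}$(c)$. The functional $\ell$ is represented by a matrix of signature $(2,1)$, so $C$ is a proper cone in the space $\ker\ell$ of dimension $3d+2$.

Let $\mathcal S$ be the identity component of the group of linear transformations of $H_3(\F)$ preserving $\det$ and $\ell$. It preserves $C$. We use the standard description of the hyperbolic plane over $\F$; see \cite[\S19]{Mo} and \cite{Al}. The Lie algebra of $\mathcal S$ is
\begin{equation}\label{four}
\mathfrak{so}(2,1),\quad\mathfrak{su}(2,1),\quad\mathfrak{sp}(2,1),\quad\mbox{or}\quad\mathfrak f_{4(-20)}.
\end{equation}
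It acts irreducibly on $\ker\ell$. The complexified representations are, respectively, $S^4\C^2$, the adjoint representation, $\Lambda^2_0\C^6$, and $\C^{26}$. The rays of rank one in $C$ form the boundary sphere of the hyperbolic plane. This sphere has dimension $2d-1$, and $\mathcal S$ is doubly transitive on it. Note also that $\mathcal S$ contains the maps
$$A_t:(x_{ij})\mapsto(t^{4-i-j}x_{ij})\qquad(t>0).$$

The nonzero points of $\partial C$ have rank one or two. A point $a$ of rank two is in the relative interior of a face of the semidefinite cone, and this face is a Lorentz cone of dimension $d+2\ge3$. Cut the face by a two-dimensional subspace of its span that contains $a$ and lies in $\ker\ell$. This writes $a$ as a sum of two points of rank one in $C$. By double transitivity and the maps $A_t$, it follows that $\partial C\setminus\{0\}$ consists of two orbits of $\R_{>0}\,\mathcal S$, those of $E_{11}$ and $E_{11}+E_{33}$.

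The first orbit has dimension $2d<3d+1$. So the second has dimension $3d+1$, and $C$ is exact along it. Next, let $\mathcal Y$ be the space of functionals $\langle y,\cdot\rangle$ on $\ker\ell$ for which $y$ has zero first row and column. It has dimension $d+2$ and is spanned by normals to $C$ at $E_{11}$. Since $(d+2)+2d=3d+2$, the space $\mathcal Y$ is the whole annihilator of the tangent space to the first orbit at $E_{11}$. Thus $C$ is boundary exact.

If $C$ were symmetric, it would be irreducible, because $\mathcal S$ is connected and acts irreducibly. Its longest chains of nonzero faces have three members, so it would have rank three and dimension $6$, $9$, $15$ or $27$. So $C$ is not symmetric.
\end{example}

\section{The automorphism group of a boundary exact cone}

In Sections 3--5, {\it $K$ is boundary exact and $n\ge2$.} (For $n=1$, $K$ is a ray and hence symmetric.)

\subsection{Reductivity and the center}

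\begin{proposition}\label{red}
We have $\fg=\fs\oplus\fz$, where $\fs$ is semisimple and $\fz$ is the center of $\fg$.
\end{proposition}

\begin{proof}
Let $\mathfrak r$ be the radical of $\fg$. The ideal $[\fg,\mathfrak r]$ consists of nilpotent transformations \cite[Chapter I, \S5.3]{Bo}, and it suffices to show that it is zero. Suppose it contains $D\ne0$. Let $k$ be largest with $D^k\ne0$. Choose $x\in K$ with $a:=D^kx\ne0$, and put $v:=D^{k-1}x$. As $|t|\to\infty$,
$$k!\,t^{-k}\exp(tD)x=a+\frac kt\,v+O(t^{-2}).$$
The left side lies in $K$ for $t>0$ and in $(-1)^kK$ for $t<0$. Hence $a\in K$, and $k$ is even because $K$ is pointed. Using both signs of $t$, we get $v\in\Tan_K(a)$.

The unbounded group $\exp(\R D)$ fixes $a$, so $a\in\partial K$ by (K1). Exactness gives $E\in\fg$ with $Ea=v$. Then
$$[D,E]a=Dv-EDa=a.$$
This is impossible, since $[D,E]\in[\fg,\mathfrak r]$ is nilpotent.
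\end{proof}

\begin{proposition}\label{proj}
If $\fz$ contains a projection $P\neq0,I$, then $K$ is homogeneous.
\end{proposition}

\begin{proof}
Letting $t\to-\infty$ in $\exp(tP)$ and $\exp(t(I-P))$, we see that $K$ is the product of the proper cones $PK$ and $(I-P)K$. Both are $\G$-invariant. A relative interior point $a$ of $PK$ lies in $\partial K$, so $\fg a=\Tan_K(a)=P\V$. By (K1), $PK$ is homogeneous. The same holds for $(I-P)K$, and hence for the product.
\end{proof}

\begin{proposition}\label{abel}
Let $Q$ be a proper cone in a space $\U$ of dimension $k$. Let $\mathfrak a$ be a commutative Lie subalgebra of $\Lie(\Aut(Q))$ containing $I$.
\begin{itemize}
\item[$(i)$] If $\mathfrak ab=\U$ for some $b\in Q$, then $\mathfrak a$ is the algebra of all diagonal matrices in some basis of $\U$.
\item[$(ii)$] Suppose that $\dim\mathfrak ax=\dim\mathfrak a$ for all $x\in Q^\circ$, and that $\mathfrak aa=\Tan_Q(a)$ for all $a\in\partial Q$. Then $\mathfrak a$ is diagonalizable over $\R$.
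\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ Let $\mathcal A$ be the associative algebra generated by $\mathfrak a$. If $u\in\mathcal A$ and $ub=0$, then $u\,\U=\mathfrak a\,ub=0$. So $u\mapsto ub$ is a bijection from $\mathcal A$ to $\U$, and $\mathcal A=\mathfrak a$. Thus $\exp(\mathcal A)b\subseteq Q$. If $\mathcal A$ had a nonzero element of square zero, or a direct factor $\C$, then the closure of $\exp(\mathcal A)b$ would contain a line. Hence $\mathcal A\cong\R^k$.

$(ii)$ The hypotheses, at an interior point and at a smooth boundary point, give $k-1\le\dim\mathfrak a\le k$. If $\dim\mathfrak a=k$, use $(i)$. If $\dim\mathfrak a=1$, then $\mathfrak a=\R I$. So assume $\dim\mathfrak a=k-1\ge2$.

There is a common eigenvector of $\mathfrak a$ in $Q$. Indeed, take an invariant subspace of least dimension that meets $Q\setminus\{0\}$. By the Perron--Frobenius theorem for cones, each $\exp Z$, $Z\in\mathfrak a$, has an eigenvector in this intersection. Its eigenspaces are invariant, so it is scalar on the subspace.

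Let $a\in Q$ be any common eigenvector. Since $\dim\mathfrak aa=1<\dim\mathfrak a$, we have $a\in\partial Q$ and $\Tan_Q(a)=\R a$. So the tangent cone at $a$ defines an invariant proper cone in $\U/\R a$. As $-a\notin Q$, (K2) gives a smooth point $b$ with $a\notin\Tan_Q(b)=\mathfrak ab$. Thus $\mathfrak ab$ maps onto $\U/\R a$. By $(i)$, $\mathfrak a$ acts on $\U/\R a$ with $k-1$ linearly independent real weights $\mu_1,\ldots,\mu_{k-1}$.

If the weight of $a$ differs from all of these, then $\mathfrak a$ has $k$ distinct real weights on $\U$ and is diagonalizable. Suppose instead that it equals $\mu_1$. Choose $Z\in\mathfrak a$ with $\mu_2(Z)=0$ and $\mu_i(Z)<0$ for $i\ne2$. For a suitable $x\in Q$, the limit $a'=\lim_{t\to\infty}\exp(tZ)x$ is a common eigenvector in $Q$ of weight $\mu_2$. Then $\mu_1$ occurs twice on $\U/\R a'$. This contradicts the previous paragraph, applied to $a'$.
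\end{proof}

\subsection{A maximal compact subgroup and its fixed space}

Fix a Cartan decomposition $\fs=\fk\oplus\fp$. Since $\G$ is linear, $\fk$ generates a compact subgroup. Let $\Hc$ be a maximal compact subgroup of $\G$ containing it. Then $\Hc$ is connected, and its Lie algebra is $\fh=\fk\oplus(\fh\cap\fz)$. We give $\V$ an inner product for which $\fh$ is skew-symmetric and $\fp$ is symmetric.

Let $\U$ be the space of $\Hc$-fixed vectors. By (K1), $\U$ meets $K^\circ$, and every $e\in\U\cap K^\circ$ has stabilizer $\Hc$. For such an $e$, put
$$\W:=(\fg e)^\perp,\qquad m:=\dim\W=n-\dim\G+\dim\Hc .$$
By (K1), $K$ is homogeneous if and only if $m=0$.

\begin{proposition}\label{fixed}
The center $\fz$ is diagonalizable over $\R$ on $\U$. If $m\le1$, then $\U=\fz e\oplus\W$. If $m\ge2$, then $\Hc$ is transitive on the unit sphere of $\W$, and $\U=\fz e$.
\end{proposition}

\begin{proof}
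For $a\in\U$ we have $\fg a=\fp a+\fz a$. Averaging over $\Hc$ annihilates $\fp a$, because $\fp$ has no nonzero $\Hc$-fixed element. Hence
\begin{equation}\label{avg}
\fg a\cap\U=\fz a\qquad(a\in\U).
\end{equation}
Let $Q=K\cap\U$. A relative boundary point $a$ of $Q$ lies in $\partial K$, so
$$\fz a\subseteq\Tan_Q(a)\subseteq\Tan_K(a)\cap\U=\fz a.$$
An element of $\fz$ that annihilates a relative interior point of $Q$ lies in $\fh$, and so vanishes on $\U$. Thus Proposition \ref{abel}$(ii)$ applies to $\fz|_\U$.

By \eqref{avg}, $\U=\fz e\oplus(\W\cap\U)$. If $m\le1$, the compact connected group $\Hc$ acts trivially on $\W$.

Let $m\ge2$. The set $\{x:\dim\fg x\ge n-1\}$ is $\G$-invariant and Zariski open. It contains the smooth points of $\partial K$, so it is dense. Since $\G(e+\W)$ is a neighborhood of $e$, this set contains a point $e+w$ with $w\in\W$. The stabilizer $\Hc_w$ fixes $e+w$, whence
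$$n-1\le\dim\G-\dim\Hc_w=n-m+\dim\Hc w.$$
So the compact orbit $\Hc w$ has dimension $m-1$ and is a whole sphere. In particular, $\W\cap\U=\{0\}$.
\end{proof}

We need the following consequence of the Cartan--Helgason theorem \cite[Chapter V, Theorem 4.1]{He}.
\begin{itemize}
\item[(R1)] If an irreducible complex representation of $\fs$ has a nonzero $\fk$-fixed vector, then its fixed space is a line and it is the complexification of a real representation.
\end{itemize}
(Such a representation is determined by its real highest restricted weight, so it is self-conjugate. It is of real type because a conjugation preserves the fixed line.) In particular, an irreducible real representation with a nonzero $\fk$-fixed vector is absolutely irreducible.

The action of $\fs+\fh$ on $\V$ is completely reducible. Write $\V=\J\oplus\V'$, where $\J$ is the sum of the irreducible submodules that have a nonzero $\Hc$-fixed vector, and $\V'$ is the sum of the others. Both are $\G$-invariant. The space $\J$ is generated by $\U$ under $\fs$, and it contains $\fg e+\U$. By Proposition \ref{fixed} and (R1),
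\begin{equation}\label{dec}
\J=\J_1\oplus\cdots\oplus\J_k,
\end{equation}
where $\fs$ acts absolutely irreducibly on $\J_i$, $\fz$ acts on $\J_i$ by real scalars, and $\U\cap\J_i$ is a line. We may take the inner product so that $\J_1,\ldots,\J_k,\V'$ are mutually orthogonal. Let $P_i$ be the projection of $\J$ onto $\J_i$. We choose $e\in\U\cap K^\circ$ with $P_ie\ne0$ for all $i$.

When $m\ge2$, the $\Hc$-module $\V/\fg e\cong\W$ is irreducible. So exactly one of the following cases occurs:
\begin{itemize}
\item[(A)] $m=0$ and $\V=\J=\fg e$;
\item[(B)] $m=1$ and $\V=\J=\fg e+\U$;
\item[(C)] $m\ge2$, $\J=\fg e$ and $\V'=\W$;
\item[(D)] $m\ge2$ and $\V=\J$.
\end{itemize}

\section{The Euclidean Jordan algebra induced by a boundary exact cone}

We use the construction of Koecher and Vinberg in the following form; see the proof of \cite[Theorem III.3.1]{FK}.
\begin{itemize}
\item[(R2)] Let $\fk'\oplus\fp'$ be a Lie algebra of linear transformations of a Euclidean space $\J$, with $\fk'$ skew-symmetric and $\fp'$ symmetric. Suppose $\fk'e=0$ and $\fp'e=\J$. Then $\J$ is a Euclidean Jordan algebra with unit $e$, for which $\fp'=\{L_u:u\in\J\}$ and $\fk'$ is the algebra of derivations.
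\end{itemize}
In cases (A), (B) and (C), this applies to $\fk'=\fh|_\J$ and $\fp'=\fp|_\J+\spn\{P_i\}$. Let $\Omega$ be the resulting symmetric cone. The spaces $\J_i$ are the simple ideals of $\J$, and
$$\Lie(\Aut(\Omega))=\fg|_\J+\spn\{P_i\}.$$
Write $u_i=P_iu$. Elements of $\fs$ are traceless on $\J_i$, while the trace of $L_u$ on $\J_i$ is a positive multiple of $\tr u_i$. Hence
\begin{equation}\label{p}
\fp|_\J=\{L_u:\tr u_i=0\ \mbox{for all}\ i\}.
\end{equation}
In cases (A) and (C) we have $\fz e=\U$, so $\fz|_\J=\spn\{P_i\}$ and $\G e=\Omega^\circ$. By (K1), applied to the cone $K\cap\J$, it follows that $K\cap\J=\Omega$. This settles case (A).

\begin{proposition}\label{caseA}
A homogeneous boundary exact cone is symmetric.
\end{proposition}

We now turn to cases (B) and (C).

\begin{proposition}\label{caseB}
In case {\rm(B)}, a linear isomorphism carries $K$ to a truncated root-determinant cone and $\G$ to the group \eqref{rootgroup}.
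\end{proposition}

\begin{proof}
By Proposition \ref{fixed}, $\fz$ is a hyperplane in $\spn\{P_i\}$, and it contains $I$. So there is a nonzero functional $y(u)=\sum\beta_i\tr u_i$ with $y(e)=0$ such that
\begin{equation}\label{gB}
\fg=\{L_u+D:\ y(u)=0,\ D\ \mbox{a derivation}\}.
\end{equation}
Let $\widehat\G$ be the identity component of $\Aut(\Omega)$. It normalizes $\fg$.

{\it Step 1: moving a smooth point to the unit.} Choose $P\in\spn\{P_i\}$ outside $\fg$. If $Pb=Db$ with $D\in\fg$, then $\exp(tP)b=\exp(tD)b$, because $P$ and $D$ commute. If this happened at every smooth point $b$, then $\exp(tP)$ would map $\partial K$ into $K$ for all $t$. As $K$ is the convex hull of $\partial K$, this would give $P\in\fg$. So there is a smooth point $b$ with $Pb\notin\fg b$. By exactness, $\fg b$ is a hyperplane, and so the orbit $\widehat\G b$ is open.

This orbit therefore contains a point $x\in K^\circ$. As $K$ is not homogeneous, the compact stabilizer of $x$ in $\G$ has dimension at least $\dim\G-(n-1)=\dim\Hc$. So it is conjugate to $\Hc$, and $\widehat\G b$ meets $\U$. A point $\sum\tau_iP_ie$ of an open orbit has all $\tau_i\neq0$. Hence $Tb=e$, where $T$ is an element of $\widehat\G$ followed by sign changes on some of the $\J_i$. The cone $T(K)$ has the same Lie algebra $\fg$. Replacing $K$ by $T(K)$, we assume for the rest of this proof that the unit $e$ is a smooth {\it boundary} point of $K$.

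{\it Step 2: the exponents.} We have $\Tan_K(e)=\fg e=\ker y$, so we may assume $y\ge0$ on $K$. Also, $\exp u=\exp(L_u)e\in\partial K$ whenever $y(u)=0$. Let $c_1,\ldots,c_r$ be a Jordan frame and $\gamma_j=y(c_j)$, so that $\beta_i$ occurs among the $\gamma_j$ once for each $c_j\in\J_i$. Then $\sum\gamma_j=0$, and
$$\sum\gamma_js_j=0\quad\Longrightarrow\quad\sum\gamma_j\exp(s_j)\ge0 .$$
If two of the $\gamma_j$ were negative, a large vector $s$ supported on those two indices would violate this. So exactly one is negative, and the corresponding ideal is a copy of $\R$.

Write $\J=\J'\times\R$ accordingly, and let $\Omega'$ and $e'$ be the cone and unit of $\J'$. Scale $y$ so that the negative coefficient is $-1$. The other coefficients are $\beta_i=\alpha_i/r_i$, where $r_i$ is the rank of $\J_i$, $\alpha_i\ge0$ and $\sum\alpha_i=1$. If some $\alpha_i=0$, then $P_i\in\fz$, contrary to Proposition \ref{proj}. If $\J'$ had rank one, then $n=2$ and $K$ would be homogeneous. So these data define a function $f$ and a cone $R$ as in Example \ref{exroot}. By \eqref{gB}, $\G$ is the group \eqref{rootgroup}.

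{\it Step 3: $K=R$.} The closure of $\G e$ is the graph of $f$ over $\Omega'$, and it lies in $\partial K$. It contains $\partial\Omega'\times\{0\}$, so its convex hull is $R$. Thus $R\subseteq K$.

If $R\ne K$, then $K^\circ$ meets $\partial R$, necessarily at a point $(x,0)$ with $x$ interior to $\Omega'$. By $\G$-invariance, there is $\kappa>0$ such that
\begin{equation}\label{two}
(x,\pm\kappa f(x))\in K\quad\mbox{for all}\ x\in\Omega'.
\end{equation}
Let $c$ be a primitive idempotent of $\J'$ and $a=(e'-c,0)\in\partial K$. We have $f(e'-c+\varepsilon c)=\varepsilon^\gamma$ with $0<\gamma<1$. So (K3) gives $(0,1)\in\Tan_K(a)$. But $\fg a\subseteq\J'\times\{0\}$, which contradicts exactness.
\end{proof}

\begin{proposition}\label{caseC}
Case {\rm(C)} does not occur.
\end{proposition}

\begin{proof}
Here $\V=\J\oplus\W$, both summands are $\G$-invariant, and $K\cap\J=\Omega$. In particular, $\partial\Omega\subseteq\partial K$. As $\Hc$ is transitive on spheres in $\W$, the fiber $\{w\in\W:e+w\in K\}$ is a ball. We scale the norm on $\W$ so that it has radius one.

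For $X\in\fg$, let $X^s$ be the symmetric part of $X|_\W$. If $X\in\fz$, then $X^s$ is scalar, since $\Hc$ is irreducible on $\W$. So for $X\in\fp\oplus\fz$, the skew-symmetric part of $X|_\W$ commutes with $\fg|_\W$.

Let $\fs_0=\fp+[\fp,\fp]$ be the sum of the noncompact simple ideals of $\fs$. It acts faithfully on $\J$, because an ideal annihilating $e$ lies in $\fh$. Fix a Jordan frame $c_1,\ldots,c_r$. Choose $X_j\in\fp\oplus\fz$ with $X_j|_\J=L_{c_j}$ and $\sum X_j=I$. Their brackets lie in $\fs_0$ and vanish on $\J$. So the $X_j$ commute, and so do the $X_j^s$.

Let $w$ be a unit vector with $X^s_jw=\gamma_jw$ for all $j$. Apply $\exp(\sum(\log t_j)X_j)$ to the fiber over $e$. The skew-symmetric parts preserve the unit ball, so
$$\sum_j t_jc_j\ \pm\ \Big(\prod_j t_j^{\gamma_j}\Big)w\in K\qquad(t_1,\ldots,t_r>0).$$
If $\gamma_j<0$, then rescaling and letting $t_j\to0$ gives $\pm w\in K$, which is impossible. If $0<\gamma_j<1$, then (K3) gives $w\in\Tan_K(e-c_j)=\fg(e-c_j)\subseteq\J$, which is also impossible. Since $\sum\gamma_j=1$, all eigenvalues of the $X_j^s$ lie in $\{0,1\}$.

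The algebra $\fs_0$ is generated by its root vectors relative to the frame. Each root vector $Y$ satisfies $[X_j,Y]=\frac12Y$ for some $j$ \cite[Section VI.3]{FK}. On $\W$ it shifts the eigenvalues of $X_j^s$ by $\frac12$, and so it vanishes. Thus $\fs_0$ acts trivially on $\W$, and the $X^s_j$ are scalars. Say $X_1^s=1$ and $X_j^s=0$ for $j>1$.

If some $c_j$ with $j>1$ were in the same simple ideal as $c_1$, then \eqref{p} would give $X_1-X_j\in\fp+\fh$ and hence $X_1^s=X_j^s$. So $\R c_1$ is an ideal. Since $\fg=\fh+\fp+\spn\{X_j\}$, each element of $\G$ multiplies norms in $\W$ by its eigenvalue on $c_1$. Therefore the fiber of $K$ over any $x\in\Omega^\circ$ is the ball of radius $\xi(x)$, where $\xi(x)c_1$ is the component of $x$ in $\R c_1$. Hence $K$ contains
$$K':=\{x+w:\ x\in\Omega,\ \|w\|\le\xi(x)\}.$$
This is the product of a Lorentz cone and the cones of the other ideals, so it is symmetric.

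If $K\ne K'$, some point $x+w\in\partial K'$ lies in $K^\circ$. The fibers of $K$ and $K'$ agree over $\Omega^\circ$, so $x\in\partial\Omega$. But $x-w\in K$, so the midpoint $x$ lies in $K^\circ$, a contradiction. Thus $K=K'$ is homogeneous, contrary to $m\ge2$.
\end{proof}

\section{The irreducible case and the Hankel cones}

Kempf \cite{Ke} proved that a two-dimensional algebra of invariants of a representation of a connected complex semisimple group is a polynomial algebra. Kac, Popov and Vinberg \cite{KPV} listed the irreducible representations of simple groups with a polynomial algebra of invariants; see also \cite[Summary Table]{PV}. The entries with two generators give the following statement.
\begin{itemize}
\item[(R3)] Up to duality, the irreducible representations of complex simple Lie algebras whose generic orbits have codimension two are: the adjoint representations of $\mathfrak{sl}_3$, $\mathfrak{sp}_4$ and $\fg_2$; $S^4\C^2$ for $\mathfrak{sl}_2$; $S^3\C^3$ for $\mathfrak{sl}_3$; $\Lambda^2_0\C^6$ for $\mathfrak{sp}_6$; $\C^{26}$ for $\mathfrak f_4$; and the spin representation of $\mathfrak{so}_{13}$.
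\end{itemize}
The use below of limits to place a highest weight vector in an invariant cone is standard; see \cite{V80}.

\begin{proposition}\label{caseD}
In case {\rm(D)}, a linear isomorphism carries $K$ to a Hankel cone and $\G$ to the group $\R_{>0}\,\mathcal S$ of Example \ref{exhankel}.
\end{proposition}

\begin{proof}
Since $\fz e=\U$, we have $\fz=\spn\{P_i\}$. The cone is not homogeneous, so Proposition \ref{proj} gives $k=1$ in \eqref{dec}. Thus $\fg=\fs\oplus\R I$, and $\V$ is absolutely irreducible under $\fs$. A compact ideal of $\fs$ annihilates $e$, and hence all of $\V$. So $\fs$ has no nonzero compact ideals.

{\it Step 1: $\fs$ is simple.} Suppose $\fs=\fs_1\oplus\fs_2$ with both ideals nonzero, and put $\fp_i=\fp\cap\fs_i$. By (R1), $\V=\V_1\otimes\V_2$ and $e=e_1\otimes e_2$. The subspace $\fp_1e_1\otimes\fp_2e_2$ is orthogonal to $\fg e$, and both factors have dimension at least two. So $\W$ contains unit tensors of ranks one and two. As $\Hc$ preserves rank, this contradicts Proposition \ref{fixed}.

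{\it Step 2: excluding semidefinite cones.} Suppose $\V$ is the space of real symmetric or complex Hermitian matrices, with $\fs$ acting by congruence through the standard representation of $\mathfrak{sp}_4(\R)$, $\mathfrak{sp}_4(\C)$ or $\mathfrak{sl}_q(\C)$. Take a diagonal one-parameter subgroup with a simple largest exponent and apply it to a generic point of $K$. After rescaling, the limit is a nonzero matrix $\pm vv^*$ in $K$. We may assume the sign is positive. These groups are transitive on nonzero vectors $v$, so $K$ contains the semidefinite cone. They are closed under adjoints, so the same argument applies to the dual cone $K^*$, where the sign must again be positive. Hence $K$ is the semidefinite cone. This is impossible, as $K$ is not homogeneous.

{\it Step 3: $\fs$ has no complex structure.} Suppose $\fs$ is a complex simple algebra of rank $l$, with compact form $\fk$. Then $\V\otimes\C=E\otimes\overline{E'}$ for irreducible holomorphic representations $E,E'$. The fixed vector $e$ forces $E\cong E'$. So we may take $\V$ to be the space of Hermitian matrices on $E$, with $e=I$ and $\fg e=\R I+i\fk$.

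Use an orthonormal basis of weight vectors for a Cartan subalgebra $\mathfrak t\subseteq\fk$. Root vectors have zero diagonal. So $\W$ contains the real diagonal matrices orthogonal to $I$ and $i\mathfrak t$, which form a space of dimension $\dim E-1-l$. By transitivity, all unit vectors of $\W$ have the same spectrum, so only finitely many are diagonal. Hence $\dim E\le l+2$.

Up to duality, $E$ is then the standard representation of $\mathfrak{sl}_{l+1}(\C)$, $\mathfrak{sp}_4(\C)$ or $\mathfrak{so}_3(\C)$. Step 2 excludes the first two. In the third case, $\dim\Hc=3$ and $m=5$, so $\Hc$ is not transitive on the sphere of $\W$.

{\it Step 4: the representation.} Generic $\G$-orbits have codimension one, by exactness at smooth points and because $K$ is not homogeneous. The function $\varphi$ in (K1) is $\fs$-invariant and homogeneous of degree $-n$, so $x\notin\fs x$ for $x\in K^\circ$. Hence generic $\fs$-orbits have codimension two. By Steps 1 and 3, $\fs\otimes\C$ is simple, and so $\V\otimes\C$ occurs in (R3). We check which noncompact real forms have a nonzero $\fk$-fixed vector.
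\begin{itemize}
\item For an adjoint representation, $\fk$ must have a nonzero center. This leaves $\mathfrak{su}(2,1)$ and $\mathfrak{sp}_4(\R)$. The adjoint representation of the latter is $S^2\R^4$, which Step 2 excludes.
\item For $S^4\C^2$, the only noncompact form is $\mathfrak{so}(2,1)$.
\item No nonzero ternary cubic is fixed by $\mathfrak{so}(3)$ or by $\mathfrak s(\mathfrak u(2)\oplus\mathfrak u(1))$.
\item For $\mathfrak{sp}_6(\R)$, the only $\mathfrak u(3)$-fixed line in $\Lambda^2\C^6$ is spanned by the symplectic form, which is not in $\Lambda^2_0\C^6$. This leaves $\mathfrak{sp}(2,1)$.
\item For the split form of $\mathfrak f_4$, the space $\C^{26}$ is a sum of irreducible $\fk$-modules of dimensions $14$ and $12$. This leaves $\mathfrak f_{4(-20)}$.
\item The spin representation restricts to $\mathfrak{so}(p)\oplus\mathfrak{so}(13-p)$ as a sum of products of spin representations, and so has no fixed vector.
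\end{itemize}
Exactly the four algebras \eqref{four} remain, with the representations of Example \ref{exhankel}. A real representation is determined by its complexification. So we may assume $\V=\ker\ell$ and $\G=\R_{>0}\,\mathcal S$.

{\it Step 5: the cone.} Choose $x\in K$ with $x_{11}\ne0$. As $t\to\infty$, $t^{-2}A_tx\to x_{11}E_{11}$. Replacing $K$ by $-K$ if necessary, we get $E_{11}\in K$. The orbit of $E_{11}$ generates the Hankel cone $C$, so $C\subseteq K$.

The unbounded group $\{t^{-2}A_t\}$ fixes $E_{11}$, so $E_{11}\in\partial K$. By exactness, $N_K(E_{11})$ spans the space $\mathcal Y$ of Example \ref{exhankel}. Hence some functional $\langle y,\cdot\rangle\in\mathcal Y$ with $y_{22}\ne0$ is nonnegative on $K$. The same is true of the nonzero functional
$$x\mapsto\lim_{t\to\infty}\langle y,A_tx\rangle=y_{22}x_{22}.$$
It vanishes at $E_{11}+E_{33}$, so this point lies in $\partial K$. Thus both orbits in $\partial C\setminus\{0\}$ lie in $\partial K$. From $C\subseteq K$ and $\partial C\subseteq\partial K$, we conclude that $K=C$.
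\end{proof}

Propositions \ref{caseA}, \ref{caseB}, \ref{caseC} and \ref{caseD} cover cases (A)--(D). Together with the examples in Section 2, they prove Theorem \ref{main}.

\section{Commutation principles}

We first restate the classification as a statement about optimization problems.

\begin{theorem}
Let $K$ be a proper cone in a finite-dimensional real inner product space.
\begin{itemize}
\item[$(i)$] Suppose $K$ is linearly isomorphic to a cone listed in Theorem \ref{main}, and let $a\in\partial K$. If $\langle v,\Theta'(a)\rangle=0$ for every linear function $\Theta$ maximized over $K$ at $a$, then $v=Da$ for some $D\in\Lie(\Aut(K))$.
\item[$(ii)$] Otherwise, there are $a\in\partial K$ and $v,b\in\V$ with the following properties. Every differentiable $\Theta$ having $a$ as a local optimizer over $K$ satisfies $\langle v,\Theta'(a)\rangle=0$. Yet $\langle v,b\rangle\ne0$, and $a$ commutes with $b$ relative to every transformation group leaving $K$ invariant.
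\end{itemize}
\end{theorem}

\begin{proof}
In $(i)$, the hypothesis says that $v\in N_K(a)^\perp=\fg a$. For $(ii)$, Theorem \ref{main} gives $a\in\partial K$ and $v\in\Tan_K(a)\setminus\fg a$. Choose $b\perp\fg a$ with $\langle v,b\rangle\ne0$. At a local optimizer we have $\Theta'(a)\in\pm N_K(a)$, so $\langle v,\Theta'(a)\rangle=0$. Finally, a group leaving $K$ invariant is a subgroup of $\Aut(K)$.
\end{proof}

\begin{corollary}
For a proper cone $K$ in a finite-dimensional space, the following are equivalent:
\begin{itemize}
\item[$(a)$] $K$ is linearly isomorphic to a symmetric cone.
\item[$(b)$] $K$ is exact at every point of $K$.
\item[$(c)$] $K$ and its dual $K^*$ are both boundary exact.
\end{itemize}
\end{corollary}

\begin{proof}
By Example \ref{exsym}, $(a)$ implies $(b)$ and $(c)$. Exactness at an interior point makes $K$ homogeneous, so $(b)$ implies $(a)$ by Proposition \ref{caseA}.

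Now let $K$ be boundary exact and not symmetric. Then $K$ and $\G$ are as in Proposition \ref{caseB} or \ref{caseD}. The Lie algebra of $K^*$ is the transpose $\fg^T$. We show that $K^*$ is not boundary exact.

Let $K$ be a truncated root-determinant cone over an algebra $\J'$ with unit $e'$. Then $\fg^T=\fg$ by \eqref{gB}. The point $(e',0)$ is interior to $K^*$, so \eqref{two} holds with $K^*$ in place of $K$. For a primitive idempotent $c$, the point $(e'-c,0)$ is orthogonal to $(c,0)\in K$, and so lies in $\partial K^*$. The argument following \eqref{two} shows that $K^*$ is not exact there.

Let $K$ be a Hankel cone, and consider the functional $x\mapsto x_{33}$ in $K^*$. If $x\in K$ and $x_{33}=0$, then $x_{13}=0$, so $x_{22}=0$ and $x\in\R_+E_{11}$. This functional is therefore a smooth point of $\partial K^*$, with tangent space of dimension $3d+1$. Its orbit consists of functionals represented by matrices of rank one, so the orbit has dimension at most $2d+1$. Hence $K^*$ is not exact there.
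\end{proof}

\begin{example}
Let $R$ be a truncated root-determinant cone, and let $e_i$ be the unit of the $i$th simple algebra. The Lie algebra of the group \eqref{rootgroup} consists of the maps
$$(x,z)\mapsto\Big(u\circ x+Dx,\ z\sum_i\frac{\alpha_i}{r_i}\tr u_i\Big),$$
with $D$ a derivation. By \cite[Theorem 4.1]{GS}, $(x,z)$ commutes with $(y,w)$ relative to this group if and only if
$$x\ \mbox{and}\ y\ \mbox{operator commute},\qquad x_i\circ y_i=-\frac{\alpha_i}{r_i}\,zw\,e_i\quad(1\le i\le k).$$
So these relations hold whenever $(x,z)$ is a local optimizer of a differentiable function $\Theta$ over $R$ and $(y,w)=\Theta'(x,z)$. At every boundary point of $R$, they imply all linear equations satisfied by such gradients.
\end{example}

\noindent{\bf Remarks.} Theorem \ref{main} needs exactness on the whole boundary. Exactness along the extreme rays is not enough, since every polyhedral proper cone has it. Exactness on a dense subset of the boundary is not enough either. For $0<\alpha<1$ with $\alpha\ne\frac12$, the power cone $\{(x,y,z):x,y\ge0,\ |z|\le x^\alpha y^{1-\alpha}\}$ is not in our list, but it is exact at every boundary point outside two rays.

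\medskip

\noindent{\bf Concluding remarks.} Commutativity relative to $\Aut(K)$ yields every linear equation on the gradient at boundary optimizers for the symmetric cones, the truncated root-determinant cones and the four Hankel cones, and for no other proper cone in finite dimensions. The principle in \cite{GS} also applies to invariant sets that are not cones and to infinite-dimensional spaces. We have not treated exactness in those settings.

\end{document}
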